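\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\Ms}{M^\star}
\newcommand{\Ys}{Y^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\title{Quadratic Convergence to the Optimal Structured\\ Low-Rank Approximation, with Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured Low-Rank Approximation asks for the matrix $\Ms$ of rank $r$ in an affine space $E$ that is closest to a given matrix $M$. Near a transversal point, the iteration of Schost and Spaenlehauer converges quadratically to a feasible matrix, which is usually not the closest one. We give an iteration that converges quadratically to $\Ms$ itself, without transversality, at a rate that does not depend on the instance. Let $\alpha$ be the angle at $\Ms$ between $E$ and the manifold of rank $r$ matrices. If $M-\Ms$ is orthogonal to their common tangent directions and has norm at most $(1-1/K)\,\sigma_r(\Ms)\sin\alpha$, then relative accuracy $\varepsilon$ is reached with $\log_2\log_2(1/\varepsilon)+O(K^{12})$ Singular Value Decompositions. This count is independent of the dimensions, the rank, the angle and the singular values. The radius $\sigma_r(\Ms)\sin\alpha$ is optimal: at exactly this distance the problem is NP-hard.
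\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

Denoising a sum of exponentials, identifying a linear system and computing an approximate GCD all amount to lowering the rank of a matrix while preserving a linear structure. This is the problem of \emph{Structured Low-Rank Approximation} (SLRA).

We work with real $p\times q$ matrices, the Frobenius inner product and its norm $\norm{\cdot}$. We assume $1\le r<p\le q$, and write $\D_r$ for the manifold of matrices of rank $r$ and $T_X$ for its tangent vector space at $X$. The structure is an affine space $E$ with direction $E^0$ and dimension $d$, where $0<d<pq$.

\begin{framed}
\noindent\textbf{Problem 1 - Optimal SLRA.} Given $M\in E$, find a matrix $\Ms\in E$ of rank at most $r$ that minimizes $\norm{M-\Ms}$.
\end{framed}

Schost and Spaenlehauer \cite{SS} solve a relaxed form of this problem. Suppose that $E$ and $\D_r$ meet transversally at $\zeta$. They prove that there exist $\nu,\gamma,\gamma'>0$ such that, for $M\in E$ with $\norm{M-\zeta}<\nu$, the iterates of their algorithm \texttt{NewtonSLRA} tend to some $M_\infty\in E\cap\D_r$, with
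\begin{equation}\label{eq:SS}
\norm{M_{i+1}-M_\infty}\le\gamma\norm{M_i-M_\infty}^2,\qquad
\norm{M_\infty-\Ms}\le\gamma'\norm{M-\Ms}^2 .
\end{equation}
Our aim is to obtain $\gamma'=0$, to drop transversality, and to find how far from $E\cap\D_r$ such a rate can be guaranteed uniformly over all instances.

\subsection{Main results}

For $X\in E\cap\D_r$, let $\alpha(X)\in(0,\pi/2]$ be the Friedrichs angle between $E$ and $\D_r$ at $X$ (Section~\ref{sec:angle}). It is positive whether or not the intersection is transversal. Let $\sigma_r(X)$ be the $r$-th singular value of $X$, and put
\[
\varrho(X)=\sigma_r(X)\sin\alpha(X).
\]
We say that $M\in E$ \emph{lies above} $X$ if $M-X$ is orthogonal to $E^0\cap T_X$. The intersection is \emph{clean} at $X$ if $E\cap\D_r$ is a manifold near $X$ whose tangent space at $X$ is $E^0\cap T_X$. Transversal intersections are clean. If the intersection is clean at an optimal solution, then $M$ automatically lies above that solution.

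Our algorithm, \texttt{DualSLRA}, consists of a procedure \texttt{Start} and an iteration $Y_{i+1}=\varphi(Y_i)$. Its $i$-th output $M_i$ is the Singular Value Decomposition (SVD) of $Y_i$, truncated at rank $r$. The algorithm is not given $\alpha$ or $\varrho$. Throughout the paper, the constants in $O(\cdot)$ are absolute.

\begin{main}\label{th:A}
Let $\Ms$ be any point of $E\cap\D_r$ and let $K\ge2$ be an integer. Suppose that $M$ lies above $\Ms$ and that
\[
\norm{M-\Ms}\le(1-1/K)\,\varrho(\Ms).
\]
Then $\Ms$ is the unique solution of Problem~1. The sequence issued from $Y_0=\texttt{\upshape Start}(M,K)$ is well-defined, and for all $i\ge0$:
\begin{itemize}
\item $\norm{M_{i+1}-\Ms}\le\dfrac{2^{12}K^2}{\varrho(\Ms)}\,\norm{M_i-\Ms}^2$;
\item $\norm{M_i-\Ms}\le2^{-2^i}\norm{M-\Ms}$.
\end{itemize}
Let $\theta=\sin\alpha(\Ms)$. Each iteration uses one SVD and solves $O(\log(K/\theta))$ linear systems. The procedure \texttt{\upshape Start} uses $O(K^{12})$ SVDs and $O(K^{12}+\log(1/\theta))$ linear systems. Each system costs $O(pqk(k+p+q))$ operations, where $k=\min(d,pq-d)$.
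\end{main}

Theorem~\ref{th:A} assumes no regularity of $E\cap\D_r$, which may be singular or tangential at $\Ms$. Near such a point the admissible inputs need not fill a neighborhood. Near a clean point they do, and \texttt{Start} can then be omitted. This gives \eqref{eq:SS} with $\gamma'=0$ and explicit $\nu$ and $\gamma$.

\begin{main}\label{th:B}
Suppose that the intersection is clean at $\zeta\in E\cap\D_r$. For every $M\in E$ with $\norm{M-\zeta}\le\varrho(\zeta)/20000$, Problem~1 has a unique solution $\Ms$. The sequence issued from $Y_0=M$ is well-defined, $M_i$ tends to $\Ms$, and
\[
\norm{M_{i+1}-\Ms}\le\frac{5000}{\varrho(\zeta)}\,\norm{M_i-\Ms}^2\qquad\text{for all }i\ge0.
\]
\end{main}

As $K$ grows, Theorem~\ref{th:A} covers every distance smaller than $\varrho$. It cannot be extended to the distance $\varrho$ itself, even for transversal intersections.

\begin{main}\label{th:C}
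\begin{enumerate}
\item For every $\alpha\in(0,\pi/2]$, there is an instance with two optimal solutions in which $M$ lies above a transversal point $X$ of angle $\alpha$, at distance $\varrho(X)$.
\item Consider the rational $n\times n$ instances in which every optimal solution $X$ is a transversal point with $\norm{M-X}=\varrho(X)=\sigma_r(X)=1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on all of them, a matrix at distance less than $1/n$ from an optimal solution.
\end{enumerate}
\end{main}

As in \cite{SS}, our upper bounds count exact real operations (here including square roots) and treat the SVD as a black box. Theorem~\ref{th:C} is in the Turing model. The matrices $M_i$ have rank $r$ but need not lie in $E$; projecting them on $E$ does not increase the error. One iteration can cost more than one iteration of \texttt{NewtonSLRA} (Section~\ref{sec:algo}). The numerical constants are crude. Those of \texttt{Start} are so large that it should be read as a complexity result, and we report no experiments.

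\subsection{Related works}

Cadzow's alternating projections \cite{Cad} converge linearly near a transversal point \cite{LM}. After \cite{SS}, Xiao, Wang, Tang and Toh \cite{XWTT} gave another quadratically convergent projection method, and Chen, He and Huang \cite{CHH} showed that the limit map of \texttt{NewtonSLRA} is a second-order retraction. The strongest extension of \cite{SS} that we know is due to Zheng and Chen \cite{ZC}. Their regularized iteration converges quadratically under intrinsic transversality, which for manifolds is equivalent to clean intersection \cite{YGY}. These results are local, and the limit is a feasible point that need not be optimal.

Optimal solutions can be obtained from convex relaxations. The dual function used below, and the certificate given by a gap between singular values, are taken from Grussler, Rantzer and Giselsson \cite{GRG}; see also \cite{ACO}. Hou, Tang, Toh and Wang \cite{HTTW} compute exact affine-constrained low-rank projections by a dual approach. Cifuentes \cite{Cif} proves that a semidefinite relaxation of the corank one problem is exact at low noise. Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} obtain quantitative exactness regions for quadratic programs by bounding a multiplier of least norm, and Lemma~\ref{lem:mult} is an instance of their argument.

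We therefore claim neither the duality nor the fact that second-order methods converge quickly near a nondegenerate optimum. To our knowledge, what is new is a quadratic rate with universal constants, valid without regularity of the intersection and up to the distance at which the problem becomes hard. Bounds of this form go back to Smale's theory; for singular systems, Dedieu and Kim \cite{DK} obtain them under a constant rank hypothesis, which our dual equation need not satisfy.

Several other tools are borrowed. Regularized Newton steps for singular convex problems are studied in \cite{LFQY}. There, as in \cite{ZC}, the parameter is a function of the norm of the residual. We choose it by a variant of Morozov's discrepancy principle (compare \cite{Han}), and this is what makes $\gamma$ proportional to $1/\sin\alpha$. The analysis of normalized subgradient steps is due to Shor \cite{Shor}. Hardness of structured distances to singularity goes back at least to Poljak and Rohn \cite{PR}.

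\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects facts on $\D_r$ and on the dual function. Section~\ref{sec:algo} presents the algorithm and its cost. Theorems~\ref{th:A} and~\ref{th:B} are proved in Section~\ref{sec:rate}. Section~\ref{sec:appl} treats Hankel matrices and proves Theorem~\ref{th:C}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic facts}

We write $\norm{\cdot}_2$ for the operator norm, $\dagger$ for the Moore--Penrose inverse and $\Pi_V$ for the orthogonal projection on a subspace $V$. We set $F=(E^0)^\perp$.

A \emph{truncation} of $Y$ is a matrix obtained by keeping the first $r$ terms of an SVD of $Y$. By the Eckart--Young theorem, the truncations are the matrices of rank at most $r$ closest to $Y$, and there is only one if $\sigma_r(Y)>\sigma_{r+1}(Y)$. Weyl's inequality $|\sigma_j(Y)-\sigma_j(Y')|\le\norm{Y-Y'}_2$ is used without mention.

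Let $X\in\D_r$, and let $P$ and $Q$ be the orthogonal projectors on its column and row spaces. The normal space $N_X=T_X^\perp$ is given by $\Pi_{N_X}Z=(I-P)Z(I-Q)$. If $\Lambda\in N_X$ and $\norm\Lambda_2\le\sigma_r(X)$, then $X$ is a truncation of $X+\Lambda$.

The next lemma is standard; its first part is a form of Federer's reach inequality \cite{Fed}.

\begin{lem}\label{lem:curv}
Let $X\in\D_r$, $s=\sigma_r(X)$, $\rank X'\le r$ and $\xi=X'-X$. Then
\[
\ip\Lambda\xi\le\frac{\norm\Lambda_2}{2s}\norm\xi^2\quad\text{for all }\Lambda\in N_X,
\qquad\text{and}\qquad\norm{\Pi_{N_X}\xi}\le\frac{\norm\xi^2}{2s}.
\]
If $X'\in\D_r$, then $\norm{\Pi_{T_X}-\Pi_{T_{X'}}}_2\le2\norm\xi/s$.
\end{lem}
\begin{proof}
By homogeneity we may assume $\norm\Lambda_2=s$. Then $X$ is a truncation of $X+\Lambda$, so $\norm{\Lambda-\xi}^2\ge\norm\Lambda^2$. This is the first inequality, and $\Lambda=\Pi_{N_X}\xi$ gives the second. For the last one, the projectors $P$ and $P'$ of $X$ and $X'$ have the same rank, so
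\[
\norm{P-P'}_2=\norm{(I-P')P}_2=\norm{(I-P')\xi X^\dagger}_2\le\norm\xi/s .
\]
The same bound holds for $Q-Q'$, and we conclude with the formula for $\Pi_{N_X}$.
\end{proof}

Our error analysis rests on an exact identity. For $X\in\D_r$, define the bilinear map
\[
B_X(\xi,A)=(X^\dagger)^\intercal\xi^\intercal A+(I-P)A\,\xi^\intercal(X^\dagger)^\intercal\in T_X .
\]
Its two terms are orthogonal, hence
\begin{equation}\label{eq:B}
\norm{B_X(\xi,A)}\le\sqrt2\,\norm\xi\,\norm A_2/\sigma_r(X).
\end{equation}

\begin{lem}\label{lem:id}
Let $X\in\D_r$, let $X'$ be a truncation of $Y'$, and let $\xi=X'-X$. Then
\[
\Pi_{T_X}(Y'-X)=\Pi_{T_X}\xi-B_X(\xi,Y'-X').
\]
In particular, $\norm{\Pi_{T_X}(Y'-X)}\le\bigl(1+\sqrt2\,\sigma_{r+1}(Y')/\sigma_r(X)\bigr)\norm\xi$.
\end{lem}
\begin{proof}
Let $\Lambda'=Y'-X'$. The relations $(X+\xi)^\intercal\Lambda'=0$ and $\Lambda'(X+\xi)^\intercal=0$ give $P\Lambda'=-(X^\dagger)^\intercal\xi^\intercal\Lambda'$ and $\Lambda'Q=-\Lambda'\xi^\intercal(X^\dagger)^\intercal$. Thus $\Pi_{T_X}\Lambda'=P\Lambda'+(I-P)\Lambda'Q=-B_X(\xi,\Lambda')$.
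\end{proof}

Now let $Y$ have singular values $\sigma_j$ with $\sigma_r>\sigma_{r+1}$, and let $X$ be its truncation. Define linear operators by
\[
G_Y\xi=\Pi_{T_X}\xi-B_X(\xi,Y-X),\qquad H_Y=G_Y^\dagger .
\]
Write matrices in the bases of singular vectors of $Y$. For $i\le r<j\le p$, the operator $G_Y$ acts on the pair of entries $(\xi_{ij},\xi_{ji})$ by the matrix
\[
\begin{pmatrix}1&-\sigma_j/\sigma_i\\-\sigma_j/\sigma_i&1\end{pmatrix}.
\]
It annihilates the entries whose two indices exceed $r$, and fixes all others. Thus $G_Y$ and $H_Y$ are self-adjoint, and with $\kappa=\sigma_r/(\sigma_r-\sigma_{r+1})$,
\begin{equation}\label{eq:H}
\kappa^{-1}\Pi_{T_X}\preceq G_Y\preceq2\,\Pi_{T_X},\qquad
\tfrac12\Pi_{T_X}\preceq H_Y\preceq\kappa\,\Pi_{T_X}.
\end{equation}
The operator $H_Y$ is the derivative of the truncation at $Y$ \cite{FL}. This motivates the algorithm but is not needed in the proofs.

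\subsection{The dual function}

On the affine space $M+F$, consider the function
\[
f(Y)=\frac12\sum_{j\le r}\sigma_j(Y)^2-\ip YM
=\max_{\rank X\le r}\Bigl(\ip{X-M}Y-\frac12\norm X^2\Bigr).
\]
It is convex, and the maximum is attained at the truncations of $Y$. For each truncation $X$, the \emph{residual} $R=\Pi_F(X-M)$ is a subgradient of $f$ at $Y$. It vanishes exactly when $X\in E$.

\begin{lem}[\cite{GRG}]\label{lem:cert}
If a truncation $X$ of some $Y\in M+F$ lies in $E$, then $X$ solves Problem~1. If moreover $\sigma_r(Y)>\sigma_{r+1}(Y)$, then it is the only solution.
\end{lem}
\begin{proof}
For every $X'\in E$ we have $\norm{Y-X'}^2=\norm{Y-M}^2+\norm{M-X'}^2$.
\end{proof}

\section{Algorithm \texttt{DualSLRA}}\label{sec:algo}

The iteration $\varphi$ is a regularized Newton step for the equation $R=0$ on $M+F$. Linearizing $\D_r$ along a step of length $\lambda$ causes a normal error of order $\lambda^2$. We solve the linearized equation to that accuracy and no further. This prevents large moves in the directions that become degenerate at the solution.

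\begin{algorithm}[ht]
\caption{one iteration $\varphi(Y)$, for $Y\in M+F$}\label{alg:phi}
\begin{algorithmic}[1]
\State $X\gets$ truncation of $Y$;\quad $\delta\gets\sigma_r(Y)-\sigma_{r+1}(Y)$;\quad $R\gets\Pi_F(X-M)$
\State \textbf{if} $R=0$ \textbf{then return} $Y$
\State $\mu\gets2\norm R/\delta$
\Loop
\State find $\Delta\in F$ such that $\Pi_FH_Y\Delta+\mu\Delta=-R$
\State \textbf{if} $\mu\norm\Delta\le16\ip{H_Y\Delta}\Delta/\delta$ \textbf{then return} $Y+\Delta$
\State $\mu\gets\mu/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

Under the hypotheses of Theorem~\ref{th:A}, $f$ may fail to be smooth near $M$, and also at some of its minimizers. The procedure \texttt{Start} finds a point where Algorithm~\ref{alg:phi} can take over. It estimates the scale $\omega$ of the error, and then applies subgradient steps, in a metric adapted to $\omega$, to the function
\[
f_\tau(Y)=f(Y)+\tau\norm{Y-M}^2 .
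\]
Let $X_0$ be a truncation of $M$. For $\omega>0$ and $Z\in F$, put
\[
S_\omega Z=\Pi_F\Pi_{T_{X_0}}Z+\omega^2Z,\qquad
|Z|_\omega=\ip{S_\omega Z}Z^{1/2},\qquad
|Z|^*_\omega=\ip{S_\omega^{-1}Z}Z^{1/2}.
\]
These two norms on $F$ are dual to each other, and $|Z|_\omega^2=\norm{\Pi_{T_{X_0}}Z}^2+\omega^2\norm Z^2$.

\begin{algorithm}[ht]
\caption{$\texttt{Start}(M,K)$}
\begin{algorithmic}[1]
\State $s_0\gets\sigma_r(M)$;\quad $R_0\gets\Pi_F(X_0-M)$;\quad \textbf{if} $R_0=0$ \textbf{then return} $M$
\State $\omega\gets\norm{R_0}/s_0$;\quad \textbf{while} $|R_0|^*_\omega>\omega s_0$ \textbf{do} $\omega\gets2\omega$
\State $\tau\gets2^{-40}\omega^2/K^6$;\quad $h\gets2^{-27}\omega s_0/K^5$;\quad $J\gets(2^7K\omega s_0/h)^2$;\quad $Z_0\gets M$
\For{$j=0,\dots,J-1$}
\State $g_j\gets\Pi_F(X_j-M)+2\tau(Z_j-M)$, where $X_j$ is a truncation of $Z_j$
\State \textbf{if} $g_j=0$ \textbf{then return} $Z_j$
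\State $Z_{j+1}\gets Z_j-h\,S_\omega^{-1}g_j/|g_j|^*_\omega$
\EndFor
\State \textbf{return} the matrix among $Z_0,\dots,Z_{J-1}$ with the smallest value of $f_\tau$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} We have $J=2^{68}K^{12}$. The lengths of the two other loops are bounded in Section~\ref{sec:rate}. Every linear system has the form $\Pi_FA\Delta=C$ with $\Delta,C\in F$, where $A=H_Y+\mu I$ or $A=\Pi_{T_{X_0}}+\omega^2I$. In the bases of singular vectors, $A$ is positive definite and block diagonal with blocks of size at most two. Hence $A$ and $A^{-1}$ are applied in $O(pq)$ operations.

Suppose that an orthonormal basis $E_1,\dots,E_k$ of the smaller of $F$ and $E^0$ is given. Writing it in the singular bases costs $O(kpq(p+q))$. If it spans $F$, we solve a system with matrix $(\ip{E_i}{AE_j})$. If it spans $E^0$, we write $\Delta=A^{-1}(C+\sum_jx_jE_j)$, and the conditions $\ip{E_i}\Delta=0$ form a system with matrix $(\ip{E_i}{A^{-1}E_j})$. In both cases the total cost is $O(pqk(k+p+q))$.

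Transversality forces $pq-d\le r(p+q-r)$. In that case one system fits within the bound $O(pqr(pq-d)(p+q-r))$ of \cite{SS}. When the corank is small, the other bound of \cite{SS}, namely $O(pqd(p-r)(q-r)+pqr)$, can be lower than ours.

\section{Rate of convergence}\label{sec:rate}

Until the proof of Theorem~\ref{th:A}, we fix $\Ms\in E\cap\D_r$ and write
\[
\sigma=\sigma_r(\Ms),\quad\theta=\sin\alpha(\Ms),\quad\varrho=\sigma\theta,\quad T^\star=T_{\Ms},\quad N^\star=N_{\Ms}.
\]
We assume that $M$ lies above $\Ms$ and that $D=\norm{M-\Ms}<\varrho$.

\subsection{Angle and multipliers}\label{sec:angle}

Let $F_0=F\cap N^\star$; this space is zero exactly when the intersection is transversal. Let $F_1$ and $N_1$ be the orthogonal complements of $F_0$ in $F$ and in $N^\star$. The angle is defined by
\[
\cos\alpha(\Ms)=\max\{\ip Z\Lambda:\ Z\in F_1,\ \Lambda\in N_1,\ \norm Z\le1,\ \norm\Lambda\le1\}.
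\]
It is positive because $F_1\cap N_1=0$. The Friedrichs angle is invariant under taking orthogonal complements \cite{Deu}, so this is also the angle between $E^0$ and $T^\star$ used in \cite{SS} in the transversal case. Since $\Pi_{N^\star}F_1\subset N_1$ and $\Pi_FN_1\subset F_1$, the definition gives
\begin{equation}\label{eq:angle}
\norm{\Pi_{T^\star}Z}\ge\theta\norm Z\quad(Z\in F_1),\qquad
\norm{\Pi_{E^0}\Lambda}\ge\theta\norm\Lambda\quad(\Lambda\in N_1).
\end{equation}
More precisely, $\theta$ is the least nonzero singular value of $\Pi_{E^0}\Pi_{N^\star}$, and $\theta=1$ if this operator is zero.

\begin{lem}\label{lem:mult}
There exists $\Lambda^\star\in N^\star$ with $\norm{\Lambda^\star}\le D/\theta$ such that $\Ys=\Ms+\Lambda^\star$ belongs to $M+F_1$. Moreover, $\Ms$ is the unique solution of Problem~1, and $\sigma/2\le\sigma_r(M)\le3\sigma/2$.
\end{lem}
\begin{proof}
The orthogonal complement of $\Pi_{E^0}N^\star$ in $E^0$ is $E^0\cap T^\star$. Hence $M-\Ms=\Pi_{E^0}\Lambda^\star$ for some $\Lambda^\star\in N_1$, and $\norm{\Lambda^\star}\le D/\theta<\sigma$ by \eqref{eq:angle}. Then $\Ys-M=\Pi_F\Lambda^\star\in F_1$, and Lemma~\ref{lem:cert} applies to $\Ys$. Finally, $M$ is at distance $\norm{\Lambda^\star}/2$ from $\Ms+\Lambda^\star/2$, whose $r$-th singular value is $\sigma$.
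\end{proof}

We measure the tangential and normal parts of $Y-\Ms$ separately:
\[
b(Y)=\norm{\Pi_{T^\star}(Y-\Ms)},\qquad c(Y)=\norm{\Pi_{N^\star}(Y-\Ms)}_2 .
\]

\begin{lem}\label{lem:growth}
For all $Y\in M+F$ we have $f(Y)-f(\Ys)\ge b(Y)^2/4$. If $c(Y)\le(1-1/L)\sigma$ for some $L\ge1$, and $X$ is a truncation of $Y$, then
\[
f(Y)-f(\Ys)\le L\,b(Y)^2/2\qquad\text{and}\qquad\norm{X-\Ms}\le2L\,b(Y).
\]
\end{lem}
\begin{proof}
The function $\ip{\Ms-M}Y-\norm{\Ms}^2/2$ is constant on $M+F$, with value $f(\Ys)$. Subtracting it from $f$ gives
\[
f(Y)-f(\Ys)=\max_{\rank(\Ms+\xi)\le r}\bigl(\ip{Y-\Ms}\xi-\norm\xi^2/2\bigr).
\]
Let $P,Q$ be the projectors of $\Ms$. The choices $\xi_1=P(Y-\Ms)$ and $\xi_2=(Y-\Ms)Q$ are admissible and give the values $\norm{\xi_1}^2/2$ and $\norm{\xi_2}^2/2$. Since $b(Y)^2\le\norm{\xi_1}^2+\norm{\xi_2}^2$, the first claim follows. The maximum is attained at $\xi=X-\Ms$, where Lemma~\ref{lem:curv} gives
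\[
0\le f(Y)-f(\Ys)\le b(Y)\norm\xi-\norm\xi^2/(2L).
\]
This implies the two other claims.
\end{proof}

\subsection{Analysis of one iteration}

\begin{prop}\label{prop:one}
Let $L\ge1$ and $Y\in M+F$. Let $X$ be a truncation of $Y$ and $e=\norm{X-\Ms}$. Suppose that
\[
c(Y)\le(1-1/L)\sigma\qquad\text{and}\qquad e\le2^{-9}\varrho/L .
\]
Then Algorithm~\ref{alg:phi} halves $\mu$ at most $\log_2(32L/\theta)$ times, and
\[
\norm{\varphi(Y)-Y}\le8e/\theta,\qquad b(\varphi(Y))\le2^7L\,e^2/\varrho .
\]
\end{prop}

If $R=0$, then $X=\Ms$ by Lemmas~\ref{lem:cert} and~\ref{lem:mult}, so $b(Y)=0$ and the claims hold. We assume from now on that $R\ne0$. As $R=\Pi_F(X-\Ms)$, we have $0<\norm R\le e$.

\paragraph{Step 1: The gap of $Y$.} Let $s=\sigma_r(Y)=\sigma_r(X)$. Since $\sigma_{r+1}(Y)\le s\le\sigma+e$, Lemma~\ref{lem:id} at $\Ms$ gives $b(Y)\le\frac52e$. The matrix $Y$ is at distance $b(Y)$ from $\Ms+\Pi_{N^\star}Y$, whose singular values of index $r$ and $r+1$ are $\sigma$ and $c(Y)$. Therefore
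\[
\delta\ge\sigma/L-5e\ge0.99\,\sigma/L,\qquad
\kappa:=\frac s\delta\le2L,\qquad
x:=\frac e{\theta\delta}\le\frac1{500}.
\]

\paragraph{Step 2: The error equation.} Let $u=\Pi_{F_1}(Y-\Ys)$ and $\widehat Y=Y-u$. Then $\widehat Y\in\Ys+F_0\subset\Ms+N^\star$. Hence $\norm{\Pi_{T^\star}u}=b(Y)$, and \eqref{eq:angle} gives
\begin{equation}\label{eq:u}
\norm u\le\tfrac52e/\theta=\tfrac52x\delta .
\end{equation}
As $\norm{\widehat Y-\Ms}_2\le c(Y)+\norm u<\sigma$, the truncation of $\widehat Y$ is $\Ms$.

Write $T=T_X$, $G=G_Y$, $H=H_Y$, and introduce the seminorm $|Z|=\ip{HZ}Z^{1/2}$. Put
\[
\xi=\Ms-X,\qquad n=\Pi_{N_X}\xi,\qquad w=-B_X(\xi,u+\xi),\qquad v=u-w,\qquad a=|v|.
\]
We apply Lemma~\ref{lem:id} with $Y'=\widehat Y$. Since $\widehat Y-\Ms=(Y-X)-(u+\xi)$, it reads $-\Pi_Tu=G\xi-w$. Thus $\Pi_T\xi=-Hv$, $a^2=\ip{G\xi}\xi$, and $R=-\Pi_F\xi=\Pi_F(Hv-n)$. For each $\mu>0$, the solution $\Delta$ of the linear system therefore satisfies
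\begin{equation}\label{eq:var}
\ip{H(v+\Delta)}Z+\mu\ip\Delta Z=\ip nZ\qquad\text{for all }Z\in F.
\end{equation}

By Lemma~\ref{lem:curv}, $\norm n\le e^2/(2s)\le xe/2$. By \eqref{eq:H}, $a^2\le2e^2$ and $e^2-\norm n^2\le\kappa a^2$. By \eqref{eq:B} and \eqref{eq:u}, $\norm w\le5e^2/(\theta s)=5xe/\kappa$. We obtain
\begin{equation}\label{eq:small}
e^2\le\tfrac98\kappa a^2,\qquad\norm n\le\tfrac9{16}a^2/\delta,\qquad|w|\le5xe/\sqrt\kappa\le6xa .
\end{equation}
The rest of the proof consists of four choices of $Z$ in \eqref{eq:var}. We write $\lambda=|\Delta|$ and $\eta=\mu\norm\Delta$, so that the loop stops when $\eta\le16\lambda^2/\delta$.

\paragraph{Step 3: Every $\mu$ tried by the loop satisfies $\eta\ge\frac98a^2/\delta\ge2\norm n$.} We first check that $\eta>2\lambda^2/\delta$ throughout the loop. This holds for the initial $\mu$, because $\lambda^2+\mu\norm\Delta^2=-\ip R\Delta$ gives $\lambda^2<\norm R\norm\Delta$. Diagonalizing $\Pi_FH$ on $F$ shows that halving $\mu$ divides $\eta$ by at most $2$ and multiplies $\lambda$ by at most $2$. Since $\mu$ is halved only when $\eta>16\lambda^2/\delta$, the inequality is preserved.

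Suppose now that $\eta<\frac98a^2/\delta$. Then $\lambda<\frac34a$. Taking $Z=u=v+w$ in \eqref{eq:var}, and using \eqref{eq:u} and \eqref{eq:small}, we get
\[
(1-6x)a^2\le(1+6x)a\lambda+(\norm n+\eta)\norm u\le\bigl(\tfrac34+9x\bigr)a^2 .
\]
This contradicts $x\le1/500$, since $a>0$.

\paragraph{Step 4: Length of the step, and termination.} Take $Z=z:=u+\Delta$ in \eqref{eq:var}. Since $v+\Delta=z-w$, the first term is at least $|z|^2-|w||z|\ge-|w|^2/4$. The second is at least $\eta(\norm\Delta-\norm u)$. By Step~3, the right-hand side is at most $\frac\eta2(\norm\Delta+\norm u)$. Hence
\begin{equation}\label{eq:step}
\norm\Delta\le3\norm u+\frac{|w|^2}{2\eta}\le\tfrac{15}2x\delta+16x^2\delta\le8x\delta=8e/\theta .
\end{equation}
By Step~3 and \eqref{eq:small}, $\eta\ge e^2/(\kappa\delta)$. So every $\mu$ that is tried satisfies
\[
\mu=\frac\eta{\norm\Delta}\ge\frac{\theta e}{8\kappa\delta}\ge\frac\theta{32L}\cdot\frac{2\norm R}\delta .
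\]
This bounds the number of halvings. From now on, $\mu$ has its final value.

\paragraph{Step 5: Proof of $\norm n+\eta\le34\,\theta xe$.} Taking $Z=\Delta$ in \eqref{eq:var} gives $\lambda^2+\eta\norm\Delta\le a\lambda+\norm n\norm\Delta$. As $\norm n\le\eta$, we get $\lambda\le a$. The stopping test then gives $\eta\le16a^2/\delta$, so $\norm n+\eta\le17a^2/\delta\le34e^2/\delta=34\,\theta xe$.

\paragraph{Step 6: The new tangential error.} Write $z=z_0+z_1$ with $z_0\in F_0$ and $z_1\in F_1$. Since $\varphi(Y)=\widehat Y+z$, the quantity $b'=b(\varphi(Y))$ equals $\norm{\Pi_{T^\star}z_1}$, and $\norm{z_1}\le b'/\theta$ by \eqref{eq:angle}. Lemma~\ref{lem:curv} gives $\norm{\Pi_T-\Pi_{T^\star}}_2\le2e/s$, which has two consequences.
\begin{itemize}
\item We have $\sqrt2\,|z_1|\ge\norm{\Pi_Tz_1}\ge(1-2x)b'$, so $b'\le\frac32|z_1|$.
\item We have $\Pi_{T^\star}z_0=0$ and $z_0=\Pi_{F_0}\Delta$, so \eqref{eq:step} gives $|z_0|\le\sqrt\kappa\,(2e/s)\,8x\delta\le16xe$.
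\end{itemize}
Taking $Z=z_1$ in \eqref{eq:var}, we obtain
\[
|z_1|^2\le(|z_0|+|w|)\,|z_1|+(\norm n+\eta)\norm{z_1}\le(16+5+51)\,xe\,|z_1| .
\]
Thus $b'\le108\,xe=108\,e^2/(\theta\delta)\le2^7Le^2/\varrho$. This proves Proposition~\ref{prop:one}.\qed

\subsection{Analysis of the starting procedure}

\begin{prop}\label{prop:start}
Suppose that $D\le(1-1/K)\varrho$ with $K\ge2$. Then $\texttt{\upshape Start}(M,K)$ doubles $\omega$ at most $\log_2(24K/\theta)$ times. Its output $Y$ and any truncation $X$ of $Y$ satisfy
\[
c(Y)\le\Bigl(1-\frac1{2K}\Bigr)\sigma,\qquad\norm{X-\Ms}\le2^{-13}D/K^2 .
\]
\end{prop}

If $R_0=0$, then $X_0=\Ms$, so $b(M)=0$ and $c(M)\le D$, and the claims follow from Lemma~\ref{lem:growth}. Assume $R_0\ne0$, and put $e_0=\norm{X_0-\Ms}$ and $T_0=T_{X_0}$. Since $\norm{X_0-M}\le D$, we have $\norm{R_0}\le e_0\le2D$. By Lemma~\ref{lem:mult},
\[
\norm{\Ys-M}\le\norm{\Lambda^\star}\le(1-1/K)\sigma,\qquad\sigma/2\le s_0\le3\sigma/2 .
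\]

\paragraph{Step 1: Upper bound on $\omega$.} For $Z\in F$, Lemma~\ref{lem:curv} gives
\[
\ip{R_0}Z=\ip{X_0-\Ms}Z\le e_0\norm{\Pi_{T_0}Z}+\frac{e_0^2}{2s_0}\norm Z .
\]
Hence $|R_0|^*_\omega\le e_0+e_0^2/(2\omega s_0)$, and the loop stops at the latest when $\omega s_0\ge\frac32e_0$. The final value therefore satisfies
\begin{equation}\label{eq:omega}
\omega s_0\le3e_0,\qquad\omega\sigma\le12D .
\end{equation}

\paragraph{Step 2: Lower bound on $\omega$.} Write $M-\Ys=(X_0-\Ms)+(M-X_0)-\Lambda^\star$. Applying Lemma~\ref{lem:curv} at $X_0$ and at $\Ms$, we get
\begin{equation}\label{eq:mono}
\ip{R_0}{M-\Ys}=\ip{X_0-\Ms}{M-\Ys}\ge e_0^2-\frac{e_0^2}2-\Bigl(1-\frac1K\Bigr)\frac{e_0^2}2=\frac{e_0^2}{2K}.
\end{equation}
Lemma~\ref{lem:id}, applied at the same two points, shows that $\norm{\Pi_{T_0}(M-\Ys)}$ and $\norm{\Pi_{T^\star}(M-\Ys)}$ are both at most $4e_0$.

The second of these bounds and \eqref{eq:angle} give $\norm{M-\Ys}\le4e_0/\theta$. Then \eqref{eq:mono} gives $e_0\le8K\norm{R_0}/\theta$, and \eqref{eq:omega} bounds the number of doublings.

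The first bound gives $|M-\Ys|_\omega\le4e_0+\omega\sigma$. Since $|R_0|^*_\omega\le\frac32\omega\sigma$, inequality \eqref{eq:mono} yields $e_0^2\le3K\omega\sigma(4e_0+\omega\sigma)$. Consequently,
\begin{equation}\label{eq:init}
e_0\le13K\omega\sigma,\qquad|M-\Ys|_\omega\le53K\omega\sigma\le2^7K\omega s_0=h\sqrt J .
\end{equation}

\paragraph{Step 3: A ball of good points.} Call $Y\in M+F$ \emph{good} if
\[
f_\tau(Y)\le f_\tau(\Ys)+\tau\sigma^2/(2K).
\]
We claim that $\Ys+Z$ is good whenever $Z\in F$ and $|Z|_\omega\le h$. First, $\norm Z\le h/\omega\le2^{-26}\sigma/K^5$. So $c(\Ys+Z)\le(1-\frac1{2K})\sigma$, and the penalty term of $f_\tau$ increases by at most $\tau(2\sigma\norm Z+\norm Z^2)\le\tau\sigma^2/(4K)$. Next, Lemma~\ref{lem:curv} and \eqref{eq:init} give
\[
b(\Ys+Z)\le\norm{\Pi_{T_0}Z}+\frac{2e_0}\sigma\norm Z\le27Kh\le2^{-21}\omega\sigma/K^4 .
\]
By Lemma~\ref{lem:growth} with $L=2K$, the function $f$ increases by at most $2^{-42}\omega^2\sigma^2/K^7=\tau\sigma^2/(4K)$. This proves the claim.

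\paragraph{Step 4: The output is good.} The matrix $g_j$ is a subgradient of $f_\tau$ at $Z_j$. If $g_j=0$, then $Z_j$ minimizes $f_\tau$ and is good. Suppose that $Z_j$ is not good, and let $Z=hS_\omega^{-1}g_j/|g_j|^*_\omega$. By Step~3, $f_\tau(\Ys+Z)<f_\tau(Z_j)$, so $\ip{g_j}{Z_j-\Ys}>\ip{g_j}Z=h|g_j|^*_\omega$. Expanding the square gives
\[
|Z_{j+1}-\Ys|_\omega^2<|Z_j-\Ys|_\omega^2-h^2 .
\]
By \eqref{eq:init}, this cannot hold for all $j<J$. Hence some $Z_j$ is good, and so is the output $Y$.

\paragraph{Step 5: Conclusion.} We have $\norm{Y-\Ms}^2=\norm{Y-M}^2+D^2$, and likewise for $\Ys$. Since $Y$ is good and $K\ge2$,
\[
f(Y)-f(\Ys)+\tau\norm{Y-\Ms}^2\le\tau\Bigl(\norm{\Lambda^\star}^2+\frac{\sigma^2}{2K}\Bigr)\le\tau\Bigl(1-\frac1{2K}\Bigr)^2\sigma^2 .
\]
As $f(Y)\ge f(\Ys)$, this gives the bound on $c(Y)$. It also gives $f(Y)-f(\Ys)\le\tau\sigma^2$. By Lemma~\ref{lem:growth} and \eqref{eq:omega}, $b(Y)\le2\sqrt\tau\,\sigma\le2^{-15}D/K^3$, and $\norm{X-\Ms}\le4K\,b(Y)\le2^{-13}D/K^2$. This proves Proposition~\ref{prop:start}.\qed

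\medskip
Step~5 only uses the fact that $Y$ is good. The subgradient loop can therefore be replaced by any method that minimizes the convex function $f_\tau$ to this accuracy.

\subsection{Convergence of \texttt{DualSLRA}}

\begin{prop}\label{prop:conv}
Let $L\ge2$ and $Y_0\in M+F$, and write $\epsilon_i=\norm{M_i-\Ms}$. Suppose that $c(Y_0)\le(1-2/L)\sigma$ and $\epsilon_0\le2^{-9}\varrho/L^2$. Then every $Y_i$ is well-defined and satisfies the hypotheses of Proposition~\ref{prop:one}, and
\[
\epsilon_{i+1}\le2^8L^2\epsilon_i^2/\varrho,\qquad\epsilon_i\le2^{1-2^i}\epsilon_0 .
\]
\end{prop}
\begin{proof}
Suppose that for all $j\le i$, the matrix $Y_j$ satisfies the hypotheses of Proposition~\ref{prop:one} and $\epsilon_j\le2^{1-2^j}\epsilon_0$. Then
\[
c(Y_{i+1})\le c(Y_0)+\frac8\theta\sum_{j\le i}\epsilon_j\le c(Y_0)+\frac{16\epsilon_0}\theta\le\Bigl(1-\frac1L\Bigr)\sigma .
\]
By Lemma~\ref{lem:growth}, $\epsilon_{i+1}\le2L\,b(Y_{i+1})\le2^8L^2\epsilon_i^2/\varrho$. Since $2^8L^2\epsilon_0/\varrho\le1/2$, we get $\epsilon_{i+1}\le2^{1-2^{i+1}}\epsilon_0$, which completes the induction.
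\end{proof}

\paragraph{Proof of Theorem~\ref{th:A}.} Optimality and uniqueness come from Lemma~\ref{lem:mult}. By Proposition~\ref{prop:start}, Proposition~\ref{prop:conv} applies with $L=4K$, and $\epsilon_0\le D/2$. This gives both error bounds. The cost follows from Section~\ref{sec:algo} and the loop lengths in Propositions~\ref{prop:one} and~\ref{prop:start}.\qed

\medskip
For Theorem~\ref{th:B}, we need to know that cleanness at one point extends to a ball of explicit radius.

\begin{lem}\label{lem:clean}
Suppose that the intersection is clean at $\zeta$, and let $M\in E$ with $\norm{M-\zeta}\le\varrho(\zeta)/16$. Then Problem~1 has a unique solution $\Ms$. It has rank $r$, the matrix $M$ lies above it, and $\varrho(\Ms)\ge\varrho(\zeta)/2$.
\end{lem}
\begin{proof}
Let $\W$ be the compact set of all $X\in E$ with $\rank X\le r$ and $\norm{X-\zeta}\le\varrho(\zeta)/8$. For $X\in\W$ we have $\sigma_r(X)\ge\frac78\sigma_r(\zeta)$, so $X\in\D_r$. Put $A_X=\Pi_{E^0}\Pi_{N_X}$ and $\ell=\rank A_\zeta$. By Lemma~\ref{lem:curv}, $\norm{A_X-A_\zeta}_2\le\frac14\sin\alpha(\zeta)$. Hence at least $\ell$ singular values of $A_X$ are $\ge\frac34\sin\alpha(\zeta)$.

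Call $X\in\W$ \emph{regular} if $E\cap\D_r$ is a manifold of dimension $d-\ell$ near $X$. The point $\zeta$ is regular. At a regular point, the tangent space of $E\cap\D_r$ is contained in $E^0\cap T_X$, whose dimension is $d-\rank A_X\le d-\ell$. So the intersection is clean at $X$, $\rank A_X=\ell$, and $\varrho(X)\ge\frac78\cdot\frac34\varrho(\zeta)\ge\varrho(\zeta)/2$.

The set of regular points is open in $\W$. To see that it is closed, let $X$ be a limit of regular points. Near $X$, the manifold $\D_r$ is the zero set of an analytic submersion $\psi$, and the differential of $\psi|_E$ at $X$ has rank $\rank A_X\ge\ell$. Choose $\ell$ components of $\psi|_E$ with independent differentials. Near $X$, they define a connected analytic manifold $V\subset E$ of dimension $d-\ell$ that contains $E\cap\D_r$. Around a nearby regular point, $E\cap\D_r$ is open in $V$. By the identity theorem, $\psi$ vanishes on $V$, so $X$ is regular.

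For $t\in[0,1]$, all optimal solutions for the input $M(t)=\zeta+t(M-\zeta)$ lie in $\W$. Let $\mathcal I$ be the set of $t$ for which one of them, say $X$, is regular. This set contains $0$ and is closed by compactness. For $t\in\mathcal I$, the matrix $M(t)$ lies above $X$ at distance at most $\varrho(\zeta)/16<\varrho(X)$, so $X$ is the only solution by Lemma~\ref{lem:mult}. The solutions for $M(t')$ therefore tend to $X$ as $t'\to t$, and $\mathcal I$ is open. Hence $1\in\mathcal I$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:B}.} By Lemma~\ref{lem:clean}, $M$ lies above $\Ms$ at a distance $D\le\varrho/10000$, where $\varrho=\varrho(\Ms)\ge\varrho(\zeta)/2$. We have $c(M)\le D\le\sigma/3$ and $\epsilon_0\le2D\le2^{-9}\varrho/9$. So Proposition~\ref{prop:conv} applies to $Y_0=M$ with $L=3$. Its constant is $2304/\varrho\le5000/\varrho(\zeta)$.\qed

\section{Applications and optimality}\label{sec:appl}

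\subsection{Low-rank approximation of Hankel matrices}

Let $E$ be the space of $p\times q$ Hankel matrices. Its intersection with $\D_r$ is clean everywhere, but is transversal only when $r=p-1$. Thus Theorem~\ref{th:B} applies at every Hankel matrix of rank $r$, and Theorem~\ref{th:A} applies to every input with an optimal solution $\Ms\in\D_r$ at distance less than $\varrho(\Ms)$. We recall the classical reason for cleanness.

Let $V_j$ be the space of binary forms of degree $j$, and let $m=p+q-2$. A Hankel matrix is the bilinear form $(a,b)\mapsto\chi(ab)$ on $V_{p-1}\times V_{q-1}$ attached to a linear form $\chi$ on $V_m$. If it has rank $r<p$, then by Sylvester's theorem \cite[\S1.3]{IK} its two kernels are $gV_{p-1-r}$ and $gV_{q-1-r}$, for some nonzero $g\in V_r$. Hence $E\cap T_\chi$ is the annihilator of $g^2V_{m-2r}$, which has dimension $2r$. Transversality means $2r=m+1-(p-r)(q-r)$, that is, $r=p-1$.

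As in the proof of Lemma~\ref{lem:clean}, $E\cap\D_r$ is contained near $\chi$ in a manifold of dimension $2r$. On the other hand, the pairs $([g'],\chi')$ with $\chi'(g'V_{m-r})=0$ form a manifold of dimension $2r$. Near $([g],\chi)$, the map $([g'],\chi')\mapsto\chi'$ sends it injectively into $E\cap\D_r$. By invariance of domain, $E\cap\D_r$ is a manifold of dimension $2r$ near $\chi$, so the intersection is clean.

\subsection{Optimality of the radius}

\paragraph{Proof of Theorem~\ref{th:C}, part 1.} Take $p=q=2$ and $r=1$, and let
\[
A=\begin{pmatrix}0&-\sin\alpha/\sqrt2\\-\sin\alpha/\sqrt2&\cos\alpha\end{pmatrix},\qquad
E=A^\perp,\qquad X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad M=\Pi_EI .
\]
The lines $F=\R A$ and $N_X=\R(I-X)$ make the angle $\alpha$, so $X$ is transversal and $\varrho(X)=\sin\alpha$. Since $M-X=\Pi_E(I-X)$, the matrix $M$ lies above $X$ at distance $\sin\alpha$. Let $y$ be a unit vector proportional to $(\cos\alpha,\sqrt2\sin\alpha)$. Then $X$ and $yy^\intercal$ are distinct truncations of $I\in M+F$, and both lie in $E$. By Lemma~\ref{lem:cert}, both are optimal.\qed

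\paragraph{Proof of Theorem~\ref{th:C}, part 2.} Deciding whether a system of linear equations with integer coefficients has a solution $\beta\in\{0,1\}^{n-1}$ is NP-complete \cite{Karp}. Substitute $\beta_j=(1+x_jx_n)/2$ and multiply each equation by $2x_n$. It follows that deciding whether $Ax=0$ has a solution $x\in\{\pm1\}^n$, for an integer matrix $A$, is NP-complete. Given $A$, set $r=n-1$, $M=I$ and
\[
E=\{X:\ X=X^\intercal,\ X_{11}=\dots=X_{nn},\ AX=A\}.
\]
If $Xy=0$ for a unit vector $y$, then $\norm{I-X}\ge\norm{(I-X)y}=1$, with equality only for $X=I-yy^\intercal$. This matrix lies in $E$ exactly when $x=\sqrt n\,y$ is a sign vector with $Ax=0$.

Suppose that such a sign vector exists. Then the optimal solutions are exactly the matrices $X=I-xx^\intercal/n$ with $x\in\{\pm1\}^n$ and $Ax=0$. At each of them, $\sigma_r(X)=\norm{M-X}=1$ and $N_X=\R\,xx^\intercal\subset E^0$. So $X$ is transversal, $\alpha(X)=\pi/2$, and the instance belongs to the class in the theorem.

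For $j<n$ we have $X_{jn}=-x_jx_n/n$. A matrix at distance less than $1/n$ from $X$ therefore determines $\pm x$. Given an algorithm as in the theorem, we run it for its polynomial time bound, read a sign vector from its output, and test whether $Ax=0$. This decides an NP-complete problem in polynomial time.\qed

\end{document}
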